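# The Critical Parameter of a Modified Hestenes-Stiefel Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Hestenes-Stiefel algorithm of Yuan and Zhang contains a parameter $\mu$, which is required to exceed $1/4$. We determine how far this requirement can be relaxed for nonconvex functions with an $L$-Lipschitz gradient and an initial level set of diameter at most $D$. Among nonnegative parameters, global convergence holds if and only if $\mu\ge1/4$. Below $1/4$, the algorithm can fail in two variables under the weak Wolfe conditions, although every direction is a descent direction. At $\mu=1/4$, for an Armijo parameter below $1/2$, the worst-case number of iterations needed to reach $\|g_k\|\le\varepsilon$ is $\exp(\Theta(LD/\varepsilon))$. This lower bound holds in two variables with strong Wolfe steps. Above $1/4$ the number is polynomial in $LD/\varepsilon$, and it grows at most logarithmically in $1/(\mu-1/4)$.

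**Key Words.** conjugate gradient; sufficient descent; global convergence; lower bound.

**AMS subject classifications.** 90C26, 90C60.

## 1. Introduction

We study the unconstrained problem

$$\min_{x\in\Re^n}f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$. A conjugate gradient (CG) method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$

We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $0<\delta<\sigma<1$, the weak Wolfe-Powell (WWP) conditions are

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.3}$$

The strong Wolfe conditions require in addition that $g_{k+1}^Td_k\le-\sigma g_k^Td_k$.

Hager and Zhang [11, 12] modified the Hestenes-Stiefel (HS) formula to

$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\mu\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}.\tag{1.4}$$

For $\mu>1/4$ this gives the sufficient descent inequality

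$$g_k^Td_k\le-\Big(1-\frac1{4\mu}\Big)\|g_k\|^2.\tag{1.5}$$

Yuan [18] took the positive part of (1.4). Yuan and Zhang [20] then added a function-value correction to $y_k$ and used the nonmonotone line search of [21]. Their main theorem gives global convergence, meaning $\liminf\|g_k\|=0$, for $\mu>1/4$. The argument follows Gilbert and Nocedal [9], and its estimates divide by the constant in (1.5).

Several earlier results bear on the role of this constant. Plain descent of (1.4) at $\mu=1/4$ can be read from the eigenvalue analysis of Babaie-Kafaki and Ghanbari [1]. Dai et al. [6] removed sufficient descent from the analysis of Fletcher-Reeves and Polak-Ribière type methods under the strong Wolfe conditions. The examples of Powell [15] and Diao [8] show that the HS method can fail with $g_{k+1}^Td_k=0$ for all $k$. The former needs negative $\beta_k$, and the latter has unbounded iterates. Examples of this kind cannot detect $\mu$, since the second term of (1.4) vanishes in them. Complexity bounds are known for nonmonotone methods with gradient-related directions [2, 10], for CG methods with a restart test [4], and for CG methods with exact searches on strongly convex functions [7]. These bounds do not cover the algorithm of [20].

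Suppose that $g$ is $L$-Lipschitz and that the initial level set has diameter at most $D$. Put $K=LD/\varepsilon$. We prove the following about the algorithm of [20].

- It is well defined and globally convergent at $\mu=1/4$. For $1/4\le\mu\le1/2$ and $K\ge1$, it reaches $\|g_k\|\le\varepsilon$ within
$$CK^5\min\Big\{\log\frac1{\mu-1/4},\ e^{CK}\Big\}$$
iterations, where $C$ depends only on the line search parameters.
- If $\delta<1/2$, $K$ is large and $\mu\ge1/4$ is close to $1/4$, then two-variable examples need at least $C^{-1}\min\{\log\frac1{\mu-1/4},e^{K/C}\}$ iterations. The worst case at $\mu=1/4$ is therefore $e^{\Theta(K)}$.
- For every $0\le\mu<1/4$, global convergence fails on a two-variable example with descent directions and WWP steps.

Section 2 gives the motivation and the algorithm. The upper bound is proved in Section 3, the examples are constructed in Section 4, and Section 5 concludes.

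## 2. Motivation and Algorithm

### 2.1. Motivation based on the descent identity

The correction in [20] comes from the quasi-Newton equations of [16, 19]:

$$\rho_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k,\qquad y_k^m=y_k+\frac{\max\{\rho_k,0\}}{\|s_k\|^2}s_k.\tag{2.1}$$

Throughout the paper we use the notation

$$\nu=\mu-\frac14,\qquad u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|,\qquad a_k=-g_k^Tu_k,\qquad c_k=\frac{a_k}{\|g_k\|}.$$

Thus $c_k$ is the cosine of the angle between $d_k$ and $-g_k$, and $c_1=1$. The direction of [20, (2.5)] can be written as

$$d_{k+1}=-g_{k+1}+\max\{b_k,0\}\,u_k,\qquad b_k=\frac{g_{k+1}^Ty_k^m-\mu t_k\|y_k^m\|^2}{u_k^Ty_k^m},\qquad t_k=\frac{g_{k+1}^Tu_k}{u_k^Ty_k^m}.\tag{2.2}$$

It depends on $d_k$ only through $u_k$. Completing the square gives

$$\|g_{k+1}\|^2-b_k\,g_{k+1}^Tu_k=\Big\|g_{k+1}-\frac{t_k}2y_k^m\Big\|^2+\nu\|t_ky_k^m\|^2.\tag{2.3}$$

When $b_k\ge0$, the left side equals $-g_{k+1}^Td_{k+1}$.

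At $\nu=0$, sufficient descent can therefore be lost only when $t_ky_k^m$ is close to $2g_{k+1}$. We shall see that such a step can cube the cosine $c_k$, but has length at least of order $\varepsilon/L$. A nearly straight path across the level set has room for about $K$ such steps. They can raise $\log(1/c_k)$ to $e^{\Theta(K)}$, and the algorithm may then spend exponentially many short steps recovering.

### 2.2. Algorithm

The line search of Zhang and Hager [21] requires

$$f_{k+1}\le C_k+\delta g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{2.4}$$

where

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1.\tag{2.5}$$

**Algorithm 1** (Yuan and Zhang [20], with $\mu\ge0$ allowed)

Step 0: Given $x_1$, put $d_1=-g_1$, $C_1=f_1$, $Q_1=1$ and $k=1$.

Step 1: Stop if $g_k=0$.

Step 2: Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (2.4).

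Step 3: Apply (2.2) and (2.5), increase $k$ by one, and return to Step 1.

As long as the directions are descent directions, induction gives $Q_k\le1/(1-\eta_{\max})$ and

$$f_k\le C_k\le f_1,\qquad C_k-C_{k+1}\ge\delta(1-\eta_{\max})a_k\ell_k.\tag{2.6}$$

In particular, every WWP step is admissible in Step 2.

## 3. The descent property and the global convergence

We use the hypotheses of [20].

**Assumption 3.1** (i) The set $\Omega=\{x:f(x)\le f_1\}$ has diameter at most $D$.

(ii) The gradient is $L$-Lipschitz on an open convex set containing $\Omega$.

The mean value theorem gives $|\rho_k|\le L\ell_k^2$, and hence $\|y_k^m\|\le2L\ell_k$, as in [20, (3.8)].

In this section $\mu\ge1/4$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\delta,\sigma,\eta_{\max}$ and an upper bound for $\mu$. Call step $k$ *critical* if

$$b_k>0\quad\text{and}\quad\|g_{k+1}\|\le\|t_ky_k^m\|\le4\|g_{k+1}\|,$$

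and *regular* otherwise.

**Lemma 3.1** *Let Assumption 3.1 hold. If $a_1,\dots,a_k>0$ and $g_{k+1}\ne0$, then $a_{k+1}>0$ and*

$$\chi_k:=\frac{u_k^Ty_k^m}{\|y_k^m\|}\ge\frac{(1-\sigma)a_k}{2L\ell_k}.\tag{3.1}$$

*A regular step satisfies*

$$c_{k+1}\gtrsim\chi_k,\qquad\|u_{k+1}-u_k\|\lesssim c_{k+1}.\tag{3.2}$$

*A critical step satisfies*

$$L\ell_k\gtrsim\|g_{k+1}\|,\qquad c_{k+1}\gtrsim\chi_k(\chi_k^2+\nu),\qquad\|u_{k+1}-u_k\|\lesssim c_{k+1}^{1/3}.\tag{3.3}$$

**Proof.** By (2.1) and (2.4),

$$u_k^Ty_k^m\ge g_{k+1}^Tu_k+a_k\ge(1-\sigma)a_k.$$

This proves (3.1). Treating the two signs of $g_{k+1}^Tu_k$ separately, it also gives $|t_k|\le1/(1-\sigma)$.

If $b_k\le0$, then $c_{k+1}=1$ and (3.2) is immediate. So let $b_k>0$, and put

$$G=\|g_{k+1}\|,\qquad T=\|t_ky_k^m\|,\qquad W=-g_{k+1}^Td_{k+1}.$$

Formula (2.2) gives

$$\|d_{k+1}\|\le G+\frac{G+\mu T}{\chi_k}\lesssim\frac{G+T}{\chi_k}.\tag{3.4}$$

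In both cases below we have $W>0$, so $a_{k+1}>0$ and $\tau=G/\|d_{k+1}\|$ is defined. Apply the inequality $\big\|\frac p{\|p\|}-\frac q{\|q\|}\big\|\le\frac{2\|p-q\|}{\|p\|}$ to $p=d_{k+1}$ and $q=b_ku_k$. Together with the definition of $c_{k+1}$, this yields

$$\|u_{k+1}-u_k\|\le2\min\{\tau,1\},\qquad c_{k+1}=\frac{W}{G\|d_{k+1}\|}=\frac{\tau W}{G^2}.\tag{3.5}$$

*Case i. The step is regular.* Here $T<G$ or $T>4G$. By (2.3),
$$W\ge(G-T/2)^2\ge(G+T)^2/25,$$
and (3.2) follows from (3.4) and (3.5).

*Case ii. The step is critical.* The first claim follows from $G\le T\le2L\ell_k/(1-\sigma)$. The component of $g_{k+1}-\frac12t_ky_k^m$ along $u_k$ is $\frac12g_{k+1}^Tu_k$, and $|g_{k+1}^Tu_k|=T\chi_k$. Hence (2.3) gives

$$W\ge\tfrac14(g_{k+1}^Tu_k)^2+\nu T^2\ge G^2\big(\tfrac14\chi_k^2+\nu\big).\tag{3.6}$$

With (3.4) and (3.5), this proves the second claim.

If $W\ge G^2/2$, then $\tau\le2c_{k+1}$ and the third claim holds. Otherwise $b_kg_{k+1}^Tu_k=G^2-W>G^2/2$. Since $b_k\le\|d_{k+1}\|+G=G(1+\tau)/\tau$, we obtain
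$$g_{k+1}^Tu_k\ge\tfrac14G\min\{\tau,1\}.$$
Now (3.5) and (3.6) give $c_{k+1}\ge\min\{\tau,1\}^3/64$, which again proves the third claim. ∎

Under Assumption 3.1 the function is bounded below, so WWP steps exist along descent directions. Lemma 3.1 thus shows that Algorithm 1 is well defined.

For the next three lemmas, let Assumption 3.1 hold, let $K\ge1$, and suppose that

$$\|g_k\|>LD/K\qquad(1\le k\le N).\tag{3.7}$$

Replacing $f$ by $f(Dx)/(LD^2)$ maps runs to runs, so we may take $L=D=1$. For $k<N$ we then have

$$\ell_k\le1,\qquad\chi_k\gtrsim\frac{c_k}{K\ell_k},\qquad\text{and}\quad K\ell_k\gtrsim1\ \text{ if step $k$ is critical}.\tag{3.8}$$

**Lemma 3.2** *For $1\le j<k\le N$,*

$$\sum_{i=j}^kc_i\lesssim c_k+K\sum_{i=j}^{k-1}c_i\ell_i,\tag{3.9}$$

$$\sum_{i=j}^{k-1}\ell_i\le1+\sum_{i=j}^{k-2}\|u_{i+1}-u_i\|.\tag{3.10}$$

**Proof.** At a regular step, (3.2) and (3.8) give
$$2c_i-c_{i+1}\le c_i^2/c_{i+1}\lesssim Kc_i\ell_i.$$
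At a critical step, $2c_i-c_{i+1}\le2c_i\lesssim Kc_i\ell_i$. Summing over $i$ proves (3.9).

Summation by parts gives

$$\sum_{i=j}^{k-1}\ell_i=u_{k-1}^T(x_k-x_j)-\sum_{i=j}^{k-2}(u_{i+1}-u_i)^T(x_{i+1}-x_j).$$

All iterates lie in $\Omega$, so (3.10) follows. ∎

Inequality (3.10) is a polygonal form of the classical bound on length by total curvature (see [3]). The idea of playing slowly turning CG directions against a bounded level set is due to Gilbert and Nocedal [9].

**Lemma 3.3** *Let $\Lambda=\sum_{k<N}\ell_k$, and let $M$ be the number of critical steps $k<N$. Then $\Lambda\lesssim K^4$ and $M\lesssim K^5$.*

**Proof.** The function has a minimizer in $\Omega$, where its gradient vanishes. Hence $f_1-\min f\le1/2$. By (2.6) and $a_k\ge c_k/K$, we get $\sum_{k<N}c_k\ell_k\lesssim K$. Then (3.9) gives $S:=\sum_{k\le N}c_k\lesssim K^2$. Also $M\lesssim K\Lambda$ by (3.8).

Combining (3.10), Lemma 3.1 and Hölder's inequality, we find

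$$\Lambda\lesssim1+S+M^{2/3}S^{1/3}\lesssim K^2+K^{4/3}\Lambda^{2/3}.$$

Thus $\Lambda\lesssim K^4$, and the bound on $M$ follows. ∎

Define

$$\psi_k=\log(1/c_k)\ge0,\qquad H(\nu)=\log(2+1/\nu),\qquad H(0)=+\infty.$$

**Lemma 3.4** *There is a constant $A\lesssim1$ such that, for $k<N$,*

$$\psi_{k+1}\le\psi_k+AK\ell_k-1+\begin{cases}0,&\text{if step $k$ is regular},\\ \min\{H(\nu),2\psi_k\},&\text{if step $k$ is critical}.\end{cases}\tag{3.11}$$

*Moreover, $\psi_k\le e^{O(K)}$ for all $k\le N$.*

**Proof.** For a sufficiently large constant $A_0$, put
$$Z=\psi_k+\log(A_0K\ell_k)\le\psi_k+A_0K\ell_k-1.$$
By (3.8), a regular step satisfies $\psi_{k+1}\le Z$. By (3.3), a critical step satisfies both $\psi_{k+1}\le Z+H(\nu)$ and $\psi_{k+1}\le3Z$. This proves (3.11) with $A=3A_0$.

Fix $k\le N$. We claim that some $r\le k$ satisfies

$$c_r\gtrsim K^{-3},\qquad\sum_{i=r}^{k-1}\ell_i\le3.\tag{3.12}$$

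If $\sum_{i<k}\ell_i<2$, take $r=1$. Otherwise let $j$ be the largest index with $\sum_{i=j}^{k-1}\ell_i\ge2$. This sum is at most $3$, so it contains $O(K)$ critical steps. Choose $r\in[j,k]$ with $c_r$ maximal. By (3.9), $\sum_{i=j}^kc_i\lesssim Kc_r$. Therefore (3.10) and Lemma 3.1 give

$$1\le\sum_{i=j}^{k-2}\|u_{i+1}-u_i\|\lesssim Kc_r+Kc_r^{1/3}\le2Kc_r^{1/3},$$

which proves (3.12).

There are $O(K)$ critical steps between $r$ and $k$. Iterating (3.11) from $r$ gives
$$\psi_k\le3^{O(K)}(\psi_r+3AK)\le e^{O(K)}.\qquad∎$$

**Theorem 3.1** *Let $\mu\ge1/4$ and let Assumption 3.1 hold. If a run of Algorithm 1 satisfies (3.7) with $K\ge1$, then*

$$N\le CK^5\min\{H(\nu),e^{CK}\}.\tag{3.13}$$

*The constant $C$ depends only on $\delta,\sigma,\eta_{\max}$ and an upper bound for $\mu$. Consequently, every run either stops at a stationary point or satisfies $\liminf\|g_k\|=0$.*

**Proof.** Sum (3.11) over $k<N$ and use $\psi_1=0\le\psi_N$. This gives

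$$N-1\le AK\Lambda+M\min\Big\{H(\nu),\,2\max_{k\le N}\psi_k\Big\}.$$

Lemmas 3.3 and 3.4 now imply (3.13). The bound is finite for every $K$, which proves the last statement. ∎

## 4. Lower Bounds and Counterexamples

In each example we first prescribe points, values and gradients, and then extend these data to a function. Mascarenhas [14] used Whitney extension in this way for the BFGS method. For data $(f,g)$ on a set $X\subset\Re^n$, write

$$\rho(x,x')=2(f(x)-f(x'))+(g(x)+g(x'))^T(x'-x).$$

We use the following theorem of Wells [17] and Le Gruyer [13]. *If*

$$|\rho(x,x')|\le\frac L2\|x-x'\|^2-\frac1{2L}\|g(x)-g(x')\|^2\qquad(x,x'\in X),$$

*then some function on $\Re^n$ with an $L$-Lipschitz gradient has the prescribed values and gradients on $X$.*

**Lemma 4.1** *(i) Let $x_1\in X$ and $R=\max\{1,\operatorname{diam}X\}<\infty$. Suppose that $|f|\le A$ and $\|g\|\le A$ on $X$, and that*

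$$\|g(x)-g(x')\|\le A\|x-x'\|,\qquad|\rho(x,x')|\le A\|x-x'\|^2\qquad(x,x'\in X).\tag{4.1}$$

*Then the data extend to a function satisfying Assumption 3.1 with $L=7A$ and $D=22R$.*

*(ii) Suppose that data on a sequence $x_{k+1}=x_k+\ell_ku_k$ satisfy $\|u_k-u_1\|\le1/2$, $\|y_k\|=\ell_k$ and $|\rho_k|\le A_0\ell_k^2$ for all $k$. Then (4.1) holds on $\{x_k\}$ with $A=4(A_0+1)$.*

**Proof.** (i) The extension theorem applies with constant $3A$. Add $2A\max\{\|x-x_1\|-R,0\}^2$ to the extension. This preserves the data and adds at most $4A$ to the Lipschitz constant. For $r=\|x-x_1\|\ge11R$, the resulting function is at least
$$A\big(-1-r-\tfrac32r^2+2(r-R)^2\big)>A\ge f_1.$$

(ii) Let $j<k$ and $s=\sum_{i=j}^{k-1}\ell_i$. Since $u_i^Tu_1\ge1/2$, we have $s\le2\|x_k-x_j\|$. Also $\|g_k-g_j\|\le s$. Finally, the identity

$$\rho(x_j,x_k)=\sum_{i=j}^{k-1}\big[\rho_i+(g_j-g_i+g_k-g_{i+1})^Ts_i\big]$$

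gives $|\rho(x_j,x_k)|\le(A_0+1)s^2$. ∎

### 4.1. The lower bound at and near $\mu=1/4$

Let $\delta<1/2$ and $\nu\ge0$, and fix $0<\theta\le\min\{\sigma,1-2\delta\}$. In this subsection, constants depend only on $\theta$.

We work in the plane and decompose the current gradient as

$$g_k=-au+hw,\qquad u=u_k,\quad a=a_k>0,\quad h\ge0,\tag{4.2}$$

where $w$ is a unit vector orthogonal to $u$. Once $g_{k+1}$ is chosen, we set

$$x_{k+1}=x_k+\|y_k\|u,\qquad f_{k+1}=f_k+\tfrac12(g_k+g_{k+1})^Ts_k.\tag{4.3}$$

Then $\rho_k=0$ and $y_k^m=y_k$. We use two kinds of steps.

- An *exact step* to a prescribed norm $G>\|g_k\|$ takes $g_{k+1}=Gw$.
- An *overshooting step* takes $g_{k+1}=\theta au-\kappa hw$, where $\kappa=\theta/(2+\theta)<1/3$.

The decreases in $f$ are $a\ell_k/2$ and $(1-\theta)a\ell_k/2$, respectively, and $0\le g_{k+1}^Tu\le\theta a$. Both kinds therefore satisfy the strong Wolfe conditions.

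**Lemma 4.2** *An exact step has $b_k>0$ and*

$$0<c_{k+1}\le\frac{a_k}{G-\|g_k\|+(\|g_k\|-h)},\qquad\|u_{k+1}-u_k\|\le2c_{k+1}.\tag{4.4}$$

*There are constants $c_0>0$ and $B\ge1$ with the following property. If $\|g_k\|=1$ and $c_k,\nu\le c_0$, then an overshooting step has $b_k>0$ and*

$$\frac\kappa2\le\|g_{k+1}\|\le\frac12,\qquad0<c_{k+1}\le Bc_k(c_k^2+\nu),\qquad\|u_{k+1}-u_k\|\le Bc_k.\tag{4.5}$$

**Proof.** For an exact step, the denominator in (4.4) is $z=G-h>0$. We have $y_k=au+zw$, $t_k=0$ and $b_k=Gz/a$. Hence

$$u_{k+1}=\frac{zu-aw}{\sqrt{a^2+z^2}},\qquad c_{k+1}=\frac a{\sqrt{a^2+z^2}},$$

and (4.4) follows.

For an overshooting step we have $a=c_k$ and $h=\sqrt{1-a^2}$. This gives the bounds on $\|g_{k+1}\|$ when $c_0$ is small. Direct calculation shows that

$$y_k=(1+\theta)au-(1+\kappa)hw,\qquad t_k=\frac\theta{1+\theta},\qquad t_ky_k=\theta au-2\kappa hw.$$

Thus $g_{k+1}-\frac12t_ky_k=\frac12\theta au$ and $\|t_ky_k\|\le1$. By (2.3), the number $W=\|g_{k+1}\|^2-b_k\theta a$ satisfies $0<W\le a^2+\nu$.

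For small $c_0$ it follows that $b_k\gtrsim1/a$, and then $\|d_{k+1}\|\ge b_k-\frac12\gtrsim1/a$. The remaining bounds follow from (3.5). ∎

**Theorem 4.1** *Let $\delta<1/2$ and $0<\theta\le\min\{\sigma,1-2\delta\}$. There are positive constants $c_*$ and $C$, depending only on $\theta$, such that the following holds for $0\le\nu\le c_*$ and $K\ge C$. Some function on $\Re^2$ satisfying Assumption 3.1 admits a run of Algorithm 1 for which (3.7) holds with*

$$N\ge C^{-1}\min\{H(\nu),e^{K/C}\}.\tag{4.6}$$

*Each step $k<N$ satisfies the strong Wolfe conditions, and $f$ is a strictly convex quadratic on $[x_k,x_{k+1}]$. The steplength minimizes this quadratic, except at $O(K)$ steps where it is $1+\theta$ times the minimizing steplength.*

**Proof.** Put $c_*=\min\{c_0,1/(20B)\}$. Start with $f_1=0$ and $\|g_1\|=c_*$, and take an exact step to norm $1$. Here $h=0$, so $c_2\le c_*$.

*Cycles.* An *$m$-cycle* starts with gradient norm $1$ and cosine $c\le c_*$. It consists of one overshooting step, followed by $m$ exact steps that restore the norm to $1$ in equal increments.

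Each increment is at least $1/(2m)$. By (4.4), each exact step therefore multiplies the cosine by at most $2m$. The cosine $c'$ at the end of the cycle satisfies

$$c'\le B(2m)^mc\,(c^2+\nu).\tag{4.7}$$

We shall only use cycles for which

$$B(2m)^m(c^2+\nu)\le\tfrac12.\tag{4.8}$$

In such a cycle $c'\le c/2$. Summing a geometric progression shows that the $m+1$ new cosines add up to at most $c$. Hence the sum of $\|u_{k+1}-u_k\|$ over the cycle is at most $(B+2)c$.

The overshooting step has length at most $3/2$. An exact step has length at most $2a_k+\|g_{k+1}\|-\|g_k\|$. The whole cycle thus has length at most $3/2+2c+1\le3$.

*First phase.* Fix an integer $J\ge1$ and perform $J$ cycles with $m=1$. Condition (4.8) holds because $4Bc_*\le1/2$. By (4.7),
$$c'\le(c^2+\nu)/10\le\max\{c^2,\nu\}.$$
After this phase the cosine is at most

$$\lambda=\max\{\nu,\ c_*^{\,2^J}\}\le c_*.$$

*Second phase.* Let $m$ be the largest positive integer with $(2m)^m\le1/(4B\lambda)$. It exists because $1/(4B\lambda)\ge5$. Perform $J$ cycles with this $m$. They all satisfy (4.8), since $c^2+\nu\le2\lambda$.

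From $m\log2\le\log(1/\lambda)\lesssim2^J$ we get $\log(2m+2)\lesssim J$. The maximality of $m$ then gives

$$Jm\gtrsim(m+1)\log(2m+2)>\log\frac1{4B\lambda}\gtrsim\log\frac1\lambda\gtrsim\min\{H(\nu),2^J\}.\tag{4.9}$$

The number $N$ of points constructed exceeds $Jm$.

*The function.* The starting cosines of successive cycles decrease at least by half. Consequently

$$\sum_k\|u_{k+1}-u_k\|\le2c_*+2(B+2)c_*\le\tfrac12,\qquad\sum_ka_k\ell_k\lesssim1,\qquad\sum_k\ell_k\le2+6J.$$

All gradient norms lie between $\gamma=\min\{c_*,\kappa/2\}$ and $1$.

Let $X$ be the whole polygon through the iterates. On each edge, interpolate $g$ linearly and define $f$ by integrating $g$ along the edge. Subdividing an edge preserves the relations $\|y_k\|=\ell_k$ and $\rho_k=0$. Lemma 4.1(ii) therefore applies to any two points of $X$.

Lemma 4.1(i) now gives a function with $L\lesssim1$ and $D\lesssim J$, and the constructed sequence is a run of Algorithm 1 on this function. Along each edge the slope increases linearly from $-a_k$ to $0$ or to $\theta a_k$. The second case occurs $2J$ times.

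Finally, take $J=\lfloor K/C_1\rfloor$, with the constant $C_1$ so large that $LD/K<\gamma$. Then (3.7) holds, and (4.9) gives (4.6). ∎

When $g_{k+1}^Td_k=0$ at every step, (2.2) does not depend on $\mu$, and Theorem 3.1 with $\mu=1/2$ gives a polynomial bound. The exponential count at $\mu=1/4$ is therefore caused by $O(K)$ steplength errors of an arbitrarily small fixed relative size.

### 4.2. Failure for $\mu<1/4$

Below $1/4$ the right side of (2.3) may be negative, and one might restart whenever that happens. The next theorem shows that such a restart does not restore convergence. As in the examples of Powell [15] and Dai [5], the iterates approach a cycle.

**Theorem 4.2** *Let $0\le\mu<1/4$ and $0<\delta<\sigma<1$. There are a function on $\Re^2$ satisfying Assumption 3.1 and an infinite run of Algorithm 1 such that $\inf_k\|g_k\|>0$. Every step satisfies $g_k^Td_k<0$, $b_k>0$ and the WWP conditions (1.3).*

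**Proof.** *The limiting cycle.* Choose an integer $P\ge5$ so large that $\phi=2\pi/P$ satisfies $\mu(4+\tan^2\phi)<1$. Take a regular $P$-gon of side $2$, with vertices $\bar v_i$ indexed periodically. Let $\bar p_i$, $\bar u_i$ and $\bar n_i$ be the midpoint, unit direction and outward unit normal of $[\bar v_i,\bar v_{i+1}]$. Then
$$\bar n_{i+1}=\sin\phi\,\bar u_i+\cos\phi\,\bar n_i.$$

Consider a step from $\bar p_i$ to $\bar v_{i+1}$ with equal function values at its ends. Give it the gradients $-\bar n_i$ and $h\bar n_{i+1}$, where $h>0$. With $q=h\cos\phi$, formulas (2.1) and (2.2) give

$$\rho=h\sin\phi>0,\qquad y^m=2h\sin\phi\,\bar u_i+(1+q)\bar n_i,\qquad t=\tfrac12.$$

For $d=-h\bar n_{i+1}+b\bar u_i$, identity (2.3) becomes

$$-h\,\bar n_{i+1}^Td=\frac{q(q-1)}2+\frac\mu4(1+q)^2+\mu q^2\tan^2\phi.\tag{4.10}$$

The right side is a strictly convex quadratic in $q$. At $q=1/3$ it equals $[\mu(4+\tan^2\phi)-1]/9<0$, and at $q=1$ it is nonnegative. So it has a simple root in $(1/3,1]$. Let $\bar h$ be the corresponding value of $h$. At $h=\bar h$ we have $b=\bar h/\sin\phi>0$ and $d=b\cos\phi\,\bar u_{i+1}$.

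*The points and the data.* Put $e_i=2^{-i}$ for $i\ge i_0$, where $i_0$ is large. Define $v_i$ by

$$\bar n_i^T(v_i-\bar v_i)=\frac{e_i}{\bar h},\qquad\bar n_{i-1}^T(v_i-\bar v_i)=-2\Big(2+\frac1{\bar h}\Big)e_i.$$

Let $p_i$ be the point equidistant from $v_i$ and $v_{i+1}$ at which the path $v_i,p_i,v_{i+1}$ turns toward $\bar n_i$ through the angle $e_i^2$. Then $p_i=\frac12(v_i+v_{i+1})+O(e_i^2)$, so

$$v_i-\bar v_i=O(e_i),\qquad p_i-\bar p_i=O(e_i),\qquad-\bar n_i^T(p_i-\bar p_i)=e_i+O(e_i^2).\tag{4.11}$$

Let $\hat u_i$ be the unit direction of $[v_i,p_i]$, and let $\hat n_i$ be its unit normal close to $\bar n_i$. With $h_i$ still to be chosen, set $\hat a_i=\frac12(1+h_i)\tan(e_i^2)$ and

$$\begin{aligned}g(v_i)&=h_i\hat n_i-\hat a_i\hat u_i,&f(v_i)&=e_i+\hat a_i\|p_i-v_i\|,\\ g(p_i)&=-\hat n_i,&f(p_i)&=e_i.\end{aligned}\tag{4.12}$$

*The step from $v_i$ to $p_i$.* Its initial slope is $-\hat a_i<0$ and its final slope is $0$. It decreases $f$ by $\hat a_i\|p_i-v_i\|$, so (1.3) holds. Furthermore,

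$$\rho=\hat a_i\|p_i-v_i\|,\qquad y^m=2\hat a_i\hat u_i-(1+h_i)\hat n_i,\qquad t=0,\qquad b=\cot(e_i^2).$$

The new direction is $\hat n_i+\cot(e_i^2)\,\hat u_i$, which points from $p_i$ to $v_{i+1}$. This holds for every $h_i\ge0$.

*The step from $p_i$ to $v_{i+1}$.* We choose $h_{i+1}$ so that the direction $d$ produced by this step satisfies $\hat n_{i+1}^Td=0$.

Apply the rotation that takes edge $i$ of the regular polygon to edge $0$. Since $\rho>0$ and $b>0$ in the limiting configuration, $\hat n_{i+1}^Td$ is a fixed smooth function of $h_{i+1}$ and the remaining data near that configuration. The remaining data are within $O(e_i)$ of their limits. At the limit, the equation has the simple root $\bar h$ by (4.10).

The implicit function theorem gives a solution $h_{i+1}=\bar h+O(e_i)$. By continuity, $d$ is a positive multiple of $\hat u_{i+1}$.

The initial slope of this step is $-\sin(e_i^2)<0$, and its final slope tends to $\bar h\sin\phi>0$. Its length tends to $1$, and it decreases $f$ by $e_i/2-O(e_i^2)$. Hence (1.3) holds when $i_0$ is large.

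*The first step.* Replace $v_{i_0}$ by $x_1=\frac12(v_{i_0}+p_{i_0})$, and define its data by (4.12) with $h_{i_0}=0$. Then $d_1=-g_1$ points to $p_{i_0}$. The computations above show that (2.2) generates the directions of the path
$$x_1,\ p_{i_0},\ v_{i_0+1},\ p_{i_0+1},\ \dots$$

*The function.* The data are bounded. Every iterate other than $x_1$ is close to one of the $2P$ points $\bar v_i,\bar p_i$. For large $i_0$, these $2P$ clusters and the point $x_1$ are mutually separated. It remains to check (4.1) within a cluster.

Let the cluster have center $\bar x$ and limiting gradient $\bar g$. By the construction, its point $x$ of index $i$ satisfies

$$x-\bar x=O(e_i),\quad g(x)-\bar g=O(e_i),\quad\bar g^T(x-\bar x)=e_i+O(e_i^2),\quad f(x)=e_i+O(e_i^2).$$

For a later point $x'$ of the same cluster, the third relation gives $\|x-x'\|\gtrsim e_i$. The four relations also give $g(x)-g(x')=O(e_i)$ and $\rho(x,x')=O(e_i^2)$. So (4.1) holds, and Lemma 4.1(i) supplies the function.

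No $g_k$ vanishes, and the only limit points of $\|g_k\|$ are $1$ and $\bar h>0$. ∎

### 4.3. The safeguard in the correction

The same tools show that the positive part in (2.1) cannot be dropped.

**Proposition 4.1** *Let $\mu\ge0$, and replace $y_k^m$ in (2.2) by $y_k^*=y_k+\rho_ks_k/\|s_k\|^2$. There are a function on $\Re^2$ satisfying Assumption 3.1 and a run that converges to a nonstationary point. Every step satisfies the strong Wolfe conditions, $d_k^Ty_k^*>0$ and $g_k^Td_k\le-\|g_k\|^2$.*

**Proof.** Start with $f_1=0$ and $\|g_1\|=1$. In the notation (4.2), with $\omega\in(0,1]$, set

$$g_{k+1}=-\delta au+(h+2^{-k})w,\qquad\ell_k=\|y_k\|,\qquad f_{k+1}=f_k-(\delta+\omega)a\ell_k.$$

The strong Wolfe conditions hold, and

$$\rho_k=(\delta+2\omega-1)a\ell_k,\qquad y_k^*=2\omega au+2^{-k}w,\qquad t_k=-\frac\delta{2\omega}.$$

As $\omega\to0$ we have $b_k\to+\infty$, and so $u_{k+1}\to u_k$. Write $h_k$ for the component $h$ in (4.2). We can choose $\omega$ so small that

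$$b_k>0,\qquad\|u_{k+1}-u_k\|\le2^{-k-1},\qquad a_{k+1}\le\sigma a_k,\qquad h_{k+1}\ge h_k+2^{-k-1}.$$

Then $g_{k+1}^Td_{k+1}=-\|g_{k+1}\|^2-b_k\delta a\le-\|g_{k+1}\|^2$.

The lengths satisfy $(1-\delta)a_k\le\ell_k\le\sigma^{k-1}+2^{-k}$. Hence $\{x_k\}$ converges, the data are bounded, and $\rho_k=O(\ell_k^2)$. Lemma 4.1 supplies the function. Since $\|g_k\|\ge1/4$ for all $k$, the limit is not stationary. ∎

## 5. Conclusion

(i) Under Assumption 3.1 and for $\mu\ge0$, the convergence theorem of [20] holds exactly when $\mu\ge1/4$. Its range can be enlarged by the endpoint and by nothing more.

(ii) For $\delta<1/2$, Theorems 3.1 and 4.1 show that the worst case at the endpoint is $\exp(\Theta(LD/\varepsilon))$. Just above the endpoint, it is of order $\log\frac1{\mu-1/4}$ up to a factor $O(K^5)$, as long as this logarithm is at most $e^{K/C}$. We do not claim that the factor $K^5$ is sharp.

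(iii) Section 3 uses the correction only through $u_k^Ty_k^m\ge u_k^Ty_k$ and $\|y_k^m\|\le2L\ell_k$. The example in Theorem 4.1 has $\rho_k=0$ and $b_k>0$. Both theorems therefore also hold for the formula of Yuan [18], and the lower bound holds for the untruncated family (1.4).

(iv) The examples are nonconvex and assume exact arithmetic. Their steps are admissible for Algorithm 1, but we do not assert that a particular line search routine returns them. The steps in Theorem 4.2 satisfy the weak Wolfe conditions, but infinitely many of them violate the strong ones.
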